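\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,total={6in,8.6in]}{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\KL}{\mathrm{KL}}

\title{Exact Likelihood Ratio Changepoint Detection for Exponential Families at Constant Amortised Cost on Every Data Stream}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FOCuS algorithm runs the likelihood-ratio test for a change in a one-parameter exponential family at an expected cost of $O(\log T)$ at time $T$. Ward, Romano, Eckley and Fearnhead added a check that makes the cost constant in simulations. That observation comes without a proof, and on some data the method takes quadratic total time. We give a deterministic algorithm that stops at exactly the same time as the test and whose amortised cost per iteration, apart from a start-up cost, is at most an absolute constant. This holds for every data stream and every regular one-parameter exponential family, whether or not the pre-change parameter is known. No equation is assumed solvable at unit cost. We also show that the result does not extend to two parameters: for a bivariate Gaussian mean, every exact deterministic algorithm needs $\Omega(T\log T)$ operations on some streams of length $T$.
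\end{abstract}

\section{Introduction}

A device that monitors a data stream has to keep pace with it, however long it has been running. Detecting gamma ray bursts from photon counts on a small satellite is one example \citep{Ward2025}. When the time and size of a change are both unknown, the standard rule is to stop once the maximised likelihood ratio crosses a threshold \citep{Lorden}. The difficulty is that every past time is a possible location for the change.

One response is to alter the test, by fixing the post-change parameter \citep{Page}, searching a grid of locations \citep{Moen}, or maximising only approximately \citep{Tatti}. The FOCuS algorithm of \citet{Romano2023} keeps the test exact. It discards locations that can never be optimal, which leaves $O(\log T)$ of them on average for exchangeable data. \citet{Ward2024} showed that one pruning rule serves all the usual one-parameter exponential families, and gave a bound that lets most surviving locations be skipped. Their evidence that the cost then becomes constant is empirical. Later work extends the pruning to $d$ parameters, at a cost of roughly $(\log T)^d$ per iteration \citep{Pishchagina,Romano2026}. All these bounds on FOCuS rest on assumptions about the distribution of the data.

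There are related results in the algorithms literature. \citet{Bernholt} maximise a quasiconvex score over all intervals of a sequence in linear time, but offline. Our online problem turns out to concern the lower envelope of curves that cross at most once. For such curves \citet{Miller} and \citet{Galil} need logarithmic time per step, or constant time if crossing points are explicit, as they are for a Gaussian mean. \citet{Klawe} reduce the logarithm to an inverse Ackermann factor, and \citet{Chan} gives a randomised linear-time method for Monge staircase matrices. These methods all compare exact heights of curves. For Poisson, Binomial or Gamma data each height is the root of a transcendental equation, so even one comparison is not available at unit cost.

In this paper we prove that the exact test can be run at constant amortised cost for every regular one-parameter exponential family and every stream, using only arithmetic and likelihood evaluations. We take the pruning from FOCuS. The use of single crossing, and of blocks of candidates, comes from the matrix-searching work above. The new ingredient is a comparison between two whole blocks of locations that needs no exact height, and whose cost is logarithmic in the length of the blocks. Finally we prove that constant cost is impossible with two parameters.

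\section{Background}

\subsection{Problem Statement}

We use the natural parametrisation
\[
f(x\mid\theta)=\exp[\theta\gamma(x)-\beta(\theta)+\delta(x)],\qquad\theta\in\Theta.
\]
The family is \emph{regular}: its natural parameter space $\Theta$ is open, and $\beta''>0$. Let $M=\beta'(\Theta)=(\mu^-,\mu^+)$ be the set of means, and put
\[
\phi(\nu)=\sup_\theta\{\theta\nu-\beta(\theta)\},\qquad
\KL(\nu,\mu)=\phi(\nu)-\phi(\mu)-\phi'(\mu)(\nu-\mu).
\]
On $M$, $\phi'$ is the inverse of $\beta'$. Regularity implies that $\beta\to\infty$ at any finite end of $\Theta$, and that for $\nu\in M$, $\KL(\nu,\cdot)\to\infty$ at both ends of $M$. By the \emph{standard models} we mean the five listed by \citet{Ward2024}: Gaussian mean, Gaussian variance, Poisson, Binomial and Gamma scale.

A \emph{stream} is any sequence $y_t=\gamma(x_t)$ with $\phi(y_t)<\infty$, which just says that each observation has bounded likelihood. Let $S_t=y_1+\dots+y_t$ and $\bar y_{a:b}=(S_b-S_a)/(b-a)$. Write $\mu_\tau=\beta'(\theta_0)$ if the pre-change parameter $\theta_0$ is known, and $\mu_\tau=S_\tau/\tau$ if not. In both cases the test statistic satisfies
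\begin{equation}\label{eq:LR}
\tfrac12LR_T=\max_{\tau<T}\left\{\tau\KL(\mu_\tau,\mu_T)+(T-\tau)\KL(\bar y_{\tau:T},\mu_T)\right\},
\end{equation}
read as $0$ if $\mu_T$ is an endpoint of $M$. The test stops at the first $T$ with $LR_T>2h$.

An \emph{operation} is an arithmetic operation, square root or comparison on real numbers, a memory access, or an evaluation of $\beta,\beta',\beta'',\phi$ or $\phi'$. The endpoints of $\Theta$ and $M$ are given. Real numbers cannot be rounded to integers.

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a deterministic online algorithm with the following property. For every regular one-parameter exponential family, every $h>0$ and every stream, with $\theta_0$ known or unknown, the algorithm stops at the first $T$ with $LR_T>2h$. Its first $T$ iterations use at most
\[
CT+K
\]
operations, where $K$ does not depend on $T$. Moreover:
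\begin{enumerate}
\item[(i)] If $\theta_0$ is known, $K$ depends only on the model, $\theta_0$ and $h$.
\item[(ii)] If $\theta_0$ is unknown, $K$ depends only on the model, $h$, and the data up to the first time $t_0$ with $\mu_{t_0}\in M$.
\item[(iii)] For the standard models and $h\ge1$, a single $K$ serves all streams. It is $O(h)$ if $\theta_0$ is known and polynomial in $h$ otherwise, with constants depending only on the model and any known $\theta_0$.
\end{enumerate}
\end{theorem}

Sections~\ref{sec:compare}--\ref{sec:check} construct the algorithm. All proofs are in the Appendix.

\subsection{FOCuS with adaptive maxima checking}

FOCuS stores locations $\tau_1<\tau_2<\cdots$ for which the means $\bar y_{\tau_i:\tau_{i+1}}$ increase. Let $m_{\tau,T}$ be the term in braces in \eqref{eq:LR}. The check of \citet{Ward2024} works backwards from the newest location, and ends without an alarm once $m_{\tau_k,T}+\sum_{i<k}m_{\tau_i,\tau_{i+1}}<h$.

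This check does not satisfy Theorem~\ref{thm:main}. Take the Gaussian mean model with $\theta_0=0$, and $y_t=\{h/(2(n+1-t))\}^{1/2}$ for $t\le n$. Any $L$ consecutive values sum to less than $\sqrt{2hL}$, so there is no alarm. The data increase, so nothing is pruned. For large $n$ the stored sum $\sum_{t\le\tau}y_t^2/2$ exceeds $h$ whenever $\tau\ge0.99n$. All such $\tau$ are then examined at every later iteration, and the total cost is of order $n^2$.

\section{Comparing Changepoints for Exponential Family Models}\label{sec:compare}

We describe the detection of increases. A second copy of the algorithm runs on $-y_t$, and both stop when either does.

Let $H_0$ be $\{\theta_0\}$ or $\Theta$, according as $\theta_0$ is known or not, and let $\Theta_+$ be $\Theta\cap[\theta_0,\infty)$ or $\Theta$ respectively. For a point $X=(\tau,s)$ let $\mu_X$ be $\beta'(\theta_0)$ or $s/\tau$ respectively. For $\theta\in\Theta_+$ define
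\[
G(X)=\sup_{\eta\in H_0}\{\eta s-\tau\beta(\eta)\},\qquad
D_X(\theta)=\sup_{\eta\in H_0,\ \eta\le\theta}\{\tau[\beta(\theta)-\beta(\eta)]-s(\theta-\eta)\}.
\]
For a later point $P$ put $m(X,P)=\sup_\theta\{D_X(\theta)-D_P(\theta)\}$. If $P=X+d\,(1,\nu)$, then
\begin{equation}\label{eq:m}
m(X,P)=\begin{cases}0,&\nu\le\mu_X,\\ G(X)+d\,\phi(\nu)-G(P),&\nu>\mu_X,\end{cases}
\end{equation}
where the second line is $+\infty$ if $\phi(\nu)=\infty$. Write $P_t=(t,S_t)$ and $D_t=D_{P_t}$. Then $m(P_\tau,P_T)$ is the one-sided version of $m_{\tau,T}$.

Call $\tau$ a \emph{candidate} if $\mu_\tau<\mu^+$, excluding $\tau=0$ when $\theta_0$ is unknown. Other indices have $D_\tau\equiv0$ and never signal an increase. For a candidate $\tau$ and $t>\tau$ define
\begin{gather*}
q_\tau(t,\nu)=m\big(P_\tau,\;P_\tau+(t-\tau)(1,\nu)\big),\\
\nu_\tau(t)=\sup\{\nu:q_\tau(t,\nu)\le h\},\qquad B_\tau(t)=S_\tau+(t-\tau)\nu_\tau(t).
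\end{gather*}
Thus $\tau$ raises an alarm at time $T$ exactly when $S_T>B_\tau(T)$. Of two candidates, the one with the smaller $B_\tau(t)$ \emph{beats} the other at time $t$, with ties going to the older. The \emph{winner} at $T$ is the candidate $\tau<T$ that beats all others, and it is the only one that has to be tested.

Whether one candidate beats another at a future time does not depend on future data, so it can be settled in advance. We cannot compute $B_\tau(t)$, and we work instead with a \emph{probe} for $(\tau,t)$. This is any number in $[\nu_\tau(t+3),\nu_\tau(t)]$.

For $a<b$ let $l_{ab}=\inf\{\beta'(\theta):D_b(\theta)>D_a(\theta)\}$, with $l_{ab}=\mu^+$ if the set is empty. For known $\theta_0$ this is the root used by FOCuS, on the scale of the mean.

\begin{proposition}\label{prop:pair}
Let $a<b$ be candidates and let $t>b$.
\begin{enumerate}
\item[(i)] If $b$ beats $a$ at $t$, it does so at all times in $(b,t]$.
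\item[(ii)] If $b$ beats $a$ at $t$, then $l_{ab}<\nu_b(t)$. If $a$ beats $b$ at $t$, then $\nu_a(t)\le l_{ab}$.
\item[(iii)] Let $\nu$ be a probe for $(a,t)$ and let $P=P_a+(t-a)(1,\nu)$. If $m(P_b,P)>m(P_a,P)$, then $b$ beats $a$ at $t$. Otherwise $a$ beats $b$ at $t+3$.
\end{enumerate}
\end{proposition}

We call the test in (iii) a \emph{duel} at $t$. It allows some slack in time, but its conclusion is exact.

Pruning uses a stack, held in an array, which initially contains $0$. Define the line
\[
L_{ab}(\theta)=\theta\bar y_{a:b}-\{G(P_b)-G(P_a)\}/(b-a),\qquad G(P_0)=0.
\]
Before pushing a new index $c$, we repeatedly look at the top two entries $a<b$ and pop $b$ if either
\begin{enumerate}
\item[(P1)] $\bar y_{b:c}\le\bar y_{a:b}$; or
\item[(P2)] $\bar y_{b:c}>\bar y_{a:b}$, and the point $\theta^\times$ at which $L_{ab}=L_{bc}$ either satisfies $\theta^\times\ge\sup\Theta$, or lies in $\Theta_+$ and has $D_c(\theta^\times)>D_b(\theta^\times)$.
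\end{enumerate}
Rule (P1) is that of \citet{Ward2024}. Rule (P2) has an effect only when $\theta_0$ is unknown. Each index is popped at most once, so pruning costs $O(T)$ in total.

\begin{proposition}\label{prop:prune}
The values $l_{ab}$ for consecutive stack entries are non-decreasing up the stack. The winner at $T$ is on the stack just before $T$ is processed.
\end{proposition}

A \emph{block} is an interval $I$ of indices, and its \emph{members} are the candidates in $I$ that are on the stack. For $t-W>\max I$, call $I$ \emph{$W$-stable at $t$} if the following holds for all members $\tau,z$. With $\nu=\nu_\tau(t)$ and $\ell$ the line through $P_\tau$ of slope $\nu$,
\begin{align*}
q_z(t-W,\nu)&<q_\tau(t,\nu)\quad\text{if $P_z$ is on or above $\ell$},\\
q_z(t+W,\nu)&>q_\tau(t,\nu)\quad\text{if $P_z$ is on or below $\ell$}.
\end{align*}
Single indices are always stable. In a stable block, a member that beats its neighbours also beats all other members, after a shift in time of order $W$. Such a member can be found by binary search, which gives our main tool.

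\begin{proposition}\label{prop:block}
Let $I$ precede $I'$, let both have members, and let $e>\max I'$ and $W\ge3$. Suppose both blocks are $W$-stable throughout $[e+W,e+6W]$. Then $O(1+\log|I|+\log|I'|)$ duels, at times in this range, establish one of the following.
\begin{enumerate}
\item[(a)] Some member of $I'$ beats every member of $I$ at all times in $(\max I',e]$.
\item[(b)] Some member of $I$ beats every member of $I'$ at all times from $e+7W$ onwards.
\end{enumerate}
\end{proposition}

We divide time into \emph{epochs} $[N,2N)$, with $N$ a power of two. A \emph{block system} for an epoch consists of partitions $\Pi_j$ of $[0,2N)$ into dyadic intervals, for $0\le j\le\log_2N$, such that:
\begin{itemize}
\item each block of $\Pi_j$ has length at most $2^j$ and, for $j\ge1$, is a union of at most two blocks of $\Pi_{j-1}$;
\item each block $I$ of $\Pi_j$ is $(3\cdot2^j)$-stable at all $t\in[N,23N]$ with $t-3\cdot2^j>\max I$;
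\item $|\Pi_j|=O(N2^{-j/3})$, with an absolute constant.
\end{itemize}

If $\theta_0$ is known then $q_\tau(t,\nu)=(t-\tau)\KL(\nu,\mu_0)$ for $\nu>\mu_0$. Every block of length at most $W$ is therefore $W$-stable, and the dyadic intervals of length $2^j$ form a block system. Probes depend only on the lag $d=t-\tau$, and are supplied by the next result with $\mu^\circ=\mu_0$.

\begin{proposition}\label{prop:table}
Let $\mu^\circ\in M$ and $g=\KL(\cdot,\mu^\circ)$. We can compute, for $d=1,2,\dots$ in turn, a number $\nu>\mu^\circ$ such that
\begin{equation}\label{eq:table}
g(\nu)\le\frac h{d+1},\qquad\text{and either }\ g(\nu)\ge\frac h{d+2}\ \text{ or }\ \nu=\mu^+.
\end{equation}
The first $L$ entries cost $O(L+A(\mu^\circ))$ operations, with an absolute constant. For a given model and $h$, the function $A$ is bounded on compact subsets of $M$.
\end{proposition}

\section{Unknown Pre-change Parameter}\label{sec:unknown}

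When $\theta_0$ is unknown, $q_\tau$ depends on $\tau$ and $S_\tau$ as well as on the lag. We make no assumption on the data, but we can use the fact that the test has not yet stopped. By \eqref{eq:LR}, if there is no alarm at $T$ then
\begin{equation}\label{eq:noalarm}
\tau\,\KL(\mu_\tau,\mu_T)\le h\qquad\text{for all }\tau<T.
\end{equation}
So the running mean settles down on every stream that the algorithm is still reading.

For the epoch $[N,2N)$ put
\[
\mu^\circ=\mu_{N/2},\quad\theta^\circ=\phi'(\mu^\circ),\quad v=\beta''(\theta^\circ),\quad
\varepsilon=N^{-1/20},\quad\xi=2\sqrt{h/v}\,N^{-1/10}.
\]
Let $N_1$ be a sufficiently large absolute constant. Call the epoch \emph{good} if $N\ge\max(N_1,h^{10})$, $\mu^\circ\in M$, $\theta^\circ\pm\xi\in\Theta$, and
\begin{equation}\label{eq:good}
|\beta'(\theta^\circ\pm\xi)-\mu^\circ|\le2v\xi,\qquad\beta''(\theta^\circ\pm\xi)\le(1+\varepsilon)v.
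\end{equation}
This can be checked in $O(1)$ operations at the start of the epoch.

Early locations need shorter blocks. Let $\Pi_j$ consist of the maximal dyadic intervals $I\subset[0,2N)$ that are single indices or satisfy
\begin{equation}\label{eq:blocks}
10^7\,|I|\,(N/\min I)^3\le2^j.
\end{equation}

\begin{proposition}\label{prop:unknown}
In a good epoch these partitions form a block system. After $O(N+A(\mu^\circ))$ operations we can set aside some single-index blocks that never win during the epoch. For every other member $\tau$, and every $t\in[N,23N]$ with $t>\tau$, we can then compute a probe in $O(1)$ operations. All constants are absolute.
\end{proposition}

By \eqref{eq:noalarm}, all but finitely many epochs are good, unless the data are constant. In an epoch that is not good we test every stack entry. For Theorem~\ref{thm:main}(iii), very sparse Poisson or Binomial data are treated separately in Appendix~\ref{app:main}.

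\section{Multiscale Maxima Checking}\label{sec:check}

For each dyadic time interval $J$ in the epoch, Algorithm~\ref{alg} builds a list $\mathcal L(J)$ of blocks that precede $J$ and may contain a winner during $J$. Each comparison either removes a block from the list, or shows that a block will soon be unable to win again. In the second case the block is given an expiry time.

\begin{algorithm}[ht]
\caption{Iteration $T$ of the epoch $[N,2N)$, for increases.}\label{alg}
\begin{enumerate}
\item Read $y_T$.
\item For each dyadic $J\subset[N,2N)$ with $\min J=T$, longest first, put $2^j=|J|$, $W=3\cdot2^j$ and $e=\max J$, and do the following.
\begin{enumerate}
\item[2.1.] If $J=[N,2N)$, let $\mathcal L(J)$ contain the blocks of $\Pi_j$ in $[0,N)$, except those set aside. Otherwise let it contain the blocks of $\Pi_j$ that lie in a block listed for the parent of $J$. If $J$ is the right half of its parent, add the blocks of $\Pi_j$ in the left half.
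\item[2.2.] Delete blocks with no members, and blocks whose level-$j$ expiry time is at most $T$.
\item[2.3.] While two listed blocks have no level-$j$ expiry time, compare them by Proposition~\ref{prop:block}. In case (a) delete the older from $\mathcal L(J)$. In case (b) give the newer the level-$j$ expiry time $e+7W$.
\end{enumerate}
\item If $m(P_\tau,P_T)>h$ for some $\{\tau\}\in\mathcal L(\{T\})$, report a change and stop.
\item Prune by (P1) and (P2), and push $T$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:schedule}
Given a block system, Algorithm~\ref{alg} reports a change at $T$ if and only if $\max_{\tau<T}m(P_\tau,P_T)>h$. It uses $O(N)$ operations and $O(N)$ probes in the epoch.

If instead the blocks at every level are the single indices of a set $E$, then $\mathcal L(\{T\})$ contains the winner whenever the winner is in $E$. The cost is then $O(N+|E|\log N)$ operations and $O(|E|\log N)$ probes.
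\end{proposition}

Summing over epochs gives Theorem~\ref{thm:main}; see Appendix~\ref{app:main}. At the alarm, one pass over the partial sums gives $LR_T$ and the estimated changepoint within the same bound.

\section{Models with Two Parameters}

Consider data in $\mathbb R^2$ under the Gaussian model with identity covariance and known pre-change mean $0$. Here $LR_T=\max_{\tau<T}\|S_T-S_\tau\|^2/(T-\tau)$.

\begin{theorem}\label{thm:lower}
There is $c>0$ such that the following holds for every $h>0$ and all large $T$. Any deterministic algorithm that decides whether this test stops by time $T$ uses at least $cT\log T$ operations on some stream. This is so even if it is given the whole stream in advance.
\end{theorem}

\section{Discussion}

The constant cost observed by \citet{Ward2024} can be guaranteed on every stream for every regular one-parameter family. By Theorem~\ref{thm:lower}, no such guarantee covers two-parameter families.

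The result has limits. The bound is amortised, so a single iteration can be expensive. Like the adaptive check of \citet{Ward2024}, the algorithm decides whether a fixed threshold is crossed, and does not report $LR_T$ at every step. It uses $O(T)$ memory, which matches FOCuS in the worst case but not on average. For unknown $\theta_0$ the constants in our proof are very large. We have not run experiments, and do not claim that the method is faster than FOCuS on typical data.

\appendix
\section{Proofs}

\subsection{The one-sided likelihood ratio}

As a supremum of linear functions, $D_X(\theta)$ is convex in $X=(\tau,s)$. It is non-increasing in $s$. It equals $G(X)+\tau\beta(\theta)-s\theta$ when $\beta'(\theta)\ge\mu_X$, and $0$ otherwise. It tends to $0$ at the left end of $\Theta_+$. Its derivative in $\theta$ is $\tau\beta'(\theta)-s$ if $\theta_0$ is known, and the positive part of this if not.

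Let $P=X+d(1,\nu)$. It follows that $D_X-D_P$ starts from $0$, is non-decreasing while $\beta'(\theta)\le\nu$, and is non-increasing afterwards. This gives \eqref{eq:m}, with the supremum attained at $\theta=\phi'(\nu)$ when $\mu_X<\nu<\mu^+$. It also shows that
\begin{equation}\label{eq:root}
D_b(\theta)>D_a(\theta)\iff\beta'(\theta)>l_{ab},\qquad\text{and}\qquad l_{ab}\ge\bar y_{a:b}.
\end{equation}

Let $\tau$ be a candidate, and let $\nu>\mu_\tau$ with $\phi(\nu)<\infty$. Write $\mu(x)$ for the value of $\mu_P$ at $P=P_\tau+(x-\tau)(1,\nu)$. Differentiating \eqref{eq:m} gives
\begin{equation}\label{eq:q}
q_\tau(t,\nu)=\int_\tau^t\KL(\nu,\mu(x))\,dx,\qquad
\partial_\nu q_\tau(t,\nu)=(t-\tau)\{\phi'(\nu)-\phi'(\mu(t))\},
\end{equation}
the second formula holding for $\nu\in M$. So $q_\tau$ is continuous and strictly increasing in both arguments on this range. It tends to infinity with $\nu$. Hence $\nu_\tau(t)$ is finite, lies in $(\mu_\tau,\mu^+]$, and is non-increasing in $t$. Also $q_\tau(t,\nu_\tau(t))\le h$, with equality unless $\nu_\tau(t)=\mu^+$.

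\subsection{Comparing two candidates: Proposition \ref{prop:pair}}

For $\nu>\mu_a$ with $\phi(\nu)<\infty$, put $P=P_a+(t-a)(1,\nu)$ and
\[
\Delta(t,\nu)=m(P_b,P)-m(P_a,P).
\]
Let $d=t-b$, and let $u=S_a+(b-a)\nu-S_b$ be the height of the segment $P_aP$ above $P_b$. If $u\le0$, monotonicity and convexity of $D_X$ give $m(P_b,P)\le\frac d{t-a}m(P_a,P)$, so $\Delta<0$. If $u>0$, then $\mu_b<\nu$ and \eqref{eq:m} gives
\[
\Delta=G(P_b)-G(P_a)+d\{\phi(\nu+u/d)-\phi(\nu)\}-(b-a)\phi(\nu).
\]
This is non-increasing in $d$, by convexity of $\phi$. It is non-decreasing in $\nu$, because its derivative is $(t-a)\{\phi'(\nu+u/d)-\phi'(\nu)\}>0$ until it becomes infinite. Therefore
\begin{equation}\label{eq:mono}
\Delta(t,\nu)>0\ \Longrightarrow\ u>0,\ \text{ and }\ \Delta(t',\nu')>0\text{ for }b<t'\le t,\ \nu'\ge\nu.
\end{equation}
We claim that
\begin{equation}\label{eq:char}
b\text{ beats }a\text{ at }t\iff\Delta(t,\nu_a(t))>0.
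\end{equation}
The left side says that $m(P_b,P)>h$ at $P=(t,B_a(t))$. If $m(P_a,P)=h$ this is the right side. Otherwise $\nu_a(t)=\mu^+$ and $m(P_a,P)<h$. Then both sides fail if $u\le0$, and both hold if $u>0$, since in that case $m(P_b,P)=\infty$.

Parts (i) and (iii) follow from \eqref{eq:mono}, \eqref{eq:char} and the monotonicity of $\nu_a$.

For (ii), suppose first that $\nu_b(t)\le l_{ab}$. If $\nu_b(t)=\mu^+$, then $D_b\le D_a$ everywhere. Otherwise take $\theta=\phi'(\nu_b(t))$ and $P=(t,B_b(t))$, so that $m(P_a,P)\ge D_b(\theta)-D_P(\theta)=h$. In both cases $B_a(t)\le B_b(t)$, so $a$ beats $b$. Suppose next that $\nu_a(t)>l_{ab}$. Choose $\nu$ strictly between $\max(l_{ab},\mu_a)$ and $\nu_a(t)$, and put $\theta=\phi'(\nu)$. Then $\Delta(t,\nu)\ge D_b(\theta)-D_a(\theta)>0$, so $b$ beats $a$. \hfill$\square$

\subsection{Pruning: Proposition \ref{prop:prune}}\label{app:prune}

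We show that $l_{bc}\le l_{ab}$ if $b$ is popped, and that $l_{ab}\le l_{bc}$ if it is not.

Under (P1), $P_b$ is on or above the chord $P_aP_c$. So $D_b$ is at most a strict convex combination of $D_a$ and $D_c$. Thus $D_b>D_a$ implies $D_c>D_b$, and $l_{bc}\le l_{ab}$.

Now let $\bar y_{b:c}>\bar y_{a:b}$. The slopes along the stack increase from $P_0$, so for unknown $\theta_0$ the running means at $a,b,c$ are at most $\bar y_{b:c}$. Hence, in both cases, for $\theta\in\Theta_+$ with $\beta'(\theta)\ge\bar y_{b:c}$,
\[
D_b-D_a=(b-a)(\beta-L_{ab}),\qquad D_c-D_b=(c-b)(\beta-L_{bc}).
\]
Let $r=\inf\{\theta:D_c(\theta)>D_b(\theta)\}$, with $r=\sup\Theta$ if the set is empty. By \eqref{eq:root} these formulae hold for $\theta\ge r$. If $\sup\Theta<\infty$, then $\beta\to\infty$ there and so $r<\sup\Theta$. Thus (P2) applies exactly when $\theta^\times>r$.

If $\theta^\times>r$, then $\beta(r)=L_{bc}(r)<L_{ab}(r)$. So $D_b(r)<D_a(r)$ and $l_{bc}\le l_{ab}$. If $\theta^\times\le r$, then $\beta>L_{bc}>L_{ab}$ to the right of $r$, so $l_{ab}\le l_{bc}$. This proves the ordering.

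If $b$ wins at $T$ and $a<b<c<T$, Proposition~\ref{prop:pair}(ii) gives
\begin{equation}\label{eq:winner}
l_{ab}<\nu_b(T)\le l_{bc}.
\end{equation}
The first inequality also holds when $a$ is not a candidate, since then $l_{ab}=\mu_b$. So $b$ has not been popped. \hfill$\square$

\subsection{Comparing two blocks: Proposition \ref{prop:block}}

Let $a<b$ be consecutive members of a block that is $W$-stable at $t$.

\emph{If $b$ beats $a$ at $t$, then $b$ beats every older member $z$ at $t-W$.} Put $\nu=\nu_b(t)$. By \eqref{eq:root}, Proposition~\ref{prop:prune} and Proposition~\ref{prop:pair}(ii),
\[
\bar y_{z:b}\le l_{zb}\le l_{ab}<\nu.
\]
So $P_z$ is above the line through $P_b$ of slope $\nu$, and stability gives $q_z(t-W,\nu)<h$. Hence $\nu_z(t-W)\ge\nu>l_{zb}$. By Proposition~\ref{prop:pair}(ii), $z$ does not beat $b$ at $t-W$.

\emph{If $a$ beats $b$ at $t$, then $a$ beats every newer member $z$ at $t+W$.} Put $\nu=\nu_a(t)$, and suppose that $z$ beats $a$ at $t+W$. Then
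\[
\nu\le l_{ab}\le l_{az}<\nu_z(t+W).
\]
In particular $\nu<\mu^+$, so $q_a(t,\nu)=h$. By \eqref{eq:mono} and \eqref{eq:char}, $P_z$ is below the line through $P_a$ of slope $\nu_a(t+W)\le\nu$. Stability gives $q_z(t+W,\nu)>h$, which contradicts $\nu<\nu_z(t+W)$.

Now duel consecutive members at a time $t$ in a binary search, always keeping the half that contains the victor. The search ends at a member that has won its duel with each of its neighbours in the block. Call it the representative at $t$. By the two claims it beats all older members at $t-W$, and all newer members from time $t+3+W\le t+2W$ onwards.

Let $a$ be the representative of $I$ at $e+W$, and $b$ that of $I'$ at $e+5W$. Duel them at $e+3W$. Recall that beating is a total order at each time.

Suppose $b$ beats $a$ at $e+3W$. Then it beats the members of $I$ newer than $a$ at that time. It also beats $a$ at $e$, and hence beats the older members at $e$. Proposition~\ref{prop:pair}(i) gives (a).

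Otherwise $a$ beats $b$ from $e+4W$ onwards. Then it beats the members of $I'$ older than $b$ at $e+4W$, and the newer ones at $e+7W$. Proposition~\ref{prop:pair}(i) gives (b). \hfill$\square$

\subsection{The table of probes: Proposition \ref{prop:table}}\label{app:table}

Let $g^+=\lim_{\nu\uparrow\mu^+}g(\nu)$. This is finite only if $\mu^+$ and $\phi(\mu^+)$ are finite. For those $d$ with $g^+\le h/(d+1)$ take $\nu=\mu^+$.

For the others, put $v=\beta''(\phi'(\mu^\circ))$ and run
\[
\nu^{(0)}=\mu^\circ,\qquad\nu^{(i+1)}=\min\{\mu^\circ+2^i\sqrt{hv},\ (\nu^{(i)}+\mu^+)/2\}
\]
until $h/g(\nu^{(i)})\le h/g^++1$. The last point $\nu^*=\nu^{(i)}$ has $g(\nu^*)\ge h/(d+2)$ for every remaining $d$. Define
\[
A(\mu^\circ)=i+\log^+\{g'(\nu^*)(\nu^*-\mu^\circ)/h\}.
\]
The stopping inequality is eventually strict, and each $\nu^{(i)}$ lies in $M$ and is continuous in $\mu^\circ$. So $A$ is locally bounded.

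Start from $\nu^*$ and take the remaining $d$ in turn, each time continuing from the previous entry. Put $r=g(\nu)-h/(d+2)$, and apply the Newton step $\nu'=\nu-r/g'(\nu)$ while $r>h/\{(d+1)(d+2)\}$. By convexity the new residual $r'$ is non-negative, and
\[
r'/r+g'(\nu')/g'(\nu)\le1,
\]
as in \citet{Radzik}. So every step at least halves either $r$ or $g'$.

The residual is halved $O(A+\log L)$ times for the first remaining $d$. For each later $d$ it starts within a factor of four of its tolerance, so is halved at most twice. The slope $g'$ decreases over the whole run, and stays above $h/\{(L+2)(\nu^*-\mu^\circ)\}$. It is therefore halved $O(A+\log L)$ times in total. \hfill$\square$

We record the size of $A$ for the standard models when $h\ge1$. For the Gaussian mean, $A=O(1)$. For the Gamma model with shape $k$, which includes the Gaussian variance, $g=k\{\nu/\mu^\circ-1-\log(\nu/\mu^\circ)\}$. This gives $A=O(h)$ uniformly in $\mu^\circ$.

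For Poisson and Binomial data, $A=O(1+\log h+\log^+(1/v))$. Indeed, if $v$ exceeds a large multiple of $h$, the variance changes by a bounded factor over the first few points and $A=O(1)$. Otherwise the search covers a distance $O(h)$, which bounds the number of doublings. If $\mu^+$ is finite, the number of halvings obeys the same bound, because $g^+\ge v$ and $\phi$ is $\frac12$-H\"older up to the endpoint.

\subsection{Good epochs: Proposition \ref{prop:unknown}}

In this subsection all constants, including $c>0$, are absolute, and $N\ge N_1$ is large.

\paragraph{Local form of the likelihood.}
Let $\Lambda(x)=\exp\{\beta(\theta^\circ+x)-\beta(\theta^\circ)-x\mu^\circ\}$, a centred moment generating function. We have $v\xi^2\le4\varepsilon^2$ and $\Lambda''=\Lambda\{\beta''+(\beta'-\mu^\circ)^2\}$. So \eqref{eq:good} gives $\log\Lambda(\pm\xi)\le2v\xi^2$ and $\Lambda''(\pm\xi)\le v(1+O(\varepsilon))$.

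Since $\Lambda''$ is convex and $\Lambda''(0)=v$, it follows that $\Lambda''=v(1+O(\varepsilon))$ on $[-\xi,\xi]$. Integrating, $\Lambda'=O(v\xi)$ and $\Lambda=1+O(\varepsilon^2)$ there. Hence
\[
\beta''(\theta^\circ+x)=\Lambda''/\Lambda-(\Lambda'/\Lambda)^2=v(1+O(\varepsilon)),\qquad|x|\le\xi.
\]
Replace $y$ by $(y-\mu^\circ)/\sqrt{hv}$ and divide log-likelihoods by $h$. In these units $\mu^\circ=0$, $h=1$, and
\[
\phi''=1+O(\varepsilon)\quad\text{on }U=[-w,w],\qquad w=N^{-1/10}.
\]
By convexity, $\KL(\nu,0)\ge c|\nu|\min(|\nu|,w)$ for all $\nu$. Also $\KL(\nu,\mu)$ increases as $\mu$ moves away from $\nu$. Apply \eqref{eq:noalarm} to the times $\tau$ and $N/2$, in whichever order they occur. For every $\tau<2N$ that has been passed without an alarm, this gives
\begin{equation}\label{eq:S}
|S_\tau|=O(\sqrt\tau+1/w).
\end{equation}
In particular $\mu_\tau=O(\tau^{-1/2})=o(w)$ when $\tau\ge N^{1/4}$.

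Write $D_\tau[\nu]=D_\tau(\phi'(\nu))$. Since $D_P\ge0$, with equality at $\phi'(\mu_P)$,
\begin{equation}\label{eq:sandwich}
\tau\KL(\mu_\tau,\mu(t))=D_\tau[\mu(t)]\le q_\tau(t,\nu)\le D_\tau[\nu]
\end{equation}
for $\nu>\mu_\tau$, the last inequality requiring $\nu\in M$.

\paragraph{The partitions.}
Condition \eqref{eq:blocks} implies $|I|\le2^j$. If it holds for $I$ at level $j$, it holds for both halves of $I$ at level $j-1$. This gives the nesting. The range $[2^i,2^{i+1})$ contains at most $\min\{2^i,\,1+O(N^32^{-j}4^{-i})\}$ blocks of $\Pi_j$. Summing over $i$ gives $|\Pi_j|=O(N2^{-j/3})$.

\paragraph{Stability.}
Let $I\in\Pi_j$ have more than one index, and put $a=\min I$ and $W=3\cdot2^j$. Then $a\ge N^{2/3}$ and $|I|\le a$. Take a member $\tau$ and a time $t\le23N$ with $t-W>\max I$. Put
\[
\nu=\nu_\tau(t),\quad d=t-\tau>W,\quad u=\tau\nu-S_\tau>0,\quad\mu(x)=\nu-u/x,\quad\rho(x)=\KL(\nu,\mu(x)).
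\]
By \eqref{eq:sandwich}, $ud/(t\tau)=\mu(t)-\mu_\tau=O(\tau^{-1/2})$. For $x\in[a,\tau+3d]$ we have $|1/x-1/\tau|\le3d/(t\tau)$. For $x<\tau$ this uses $|I|/a\le\min(1,d/a)\le3d/t$. So $\mu(x)\in U$ on this range, and there
\[
-\rho'(x)=u^2\phi''(\mu(x))/x^3\in[u^2/(2x^3),\ 2u^2/x^3].
\]
It follows that
\[
\rho(a)-\rho(\tau+2d)\le\frac{6u^2d}{a^3},\qquad
\rho(\tau+2d)\ge\rho(\tau+2d)-\rho(\tau+3d)\ge\frac{u^2d}{54t^3}.
\]
As $t+W\le\tau+2d$, we get $\rho(a)\le325(t/a)^3\rho(t+W)$. Since $325\cdot23^3<10^7$, \eqref{eq:blocks} gives $|I|\rho(a)<W\rho(t+W)$.

Now let $z$ be a member and put $u_z=z\nu-S_z$. By \eqref{eq:q}, $q_z(\cdot,\nu)$ is the integral of $\KL(\nu,\nu-u_z/x)$ if $u_z>0$, and is zero otherwise. The integrand increases with $u_z$. If $P_z$ is on or above $\ell$, then $u_z\le u$ and
\[
q_z(t-W,\nu)\le\int_z^{t-W}\rho\le q_\tau(t,\nu)+|I|\rho(a)-W\rho(t)<q_\tau(t,\nu).
\]
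If $P_z$ is on or below $\ell$, then $u_z\ge u$ and
\[
q_z(t+W,\nu)\ge\int_z^{t+W}\rho\ge q_\tau(t,\nu)-|I|\rho(a)+W\rho(t+W)>q_\tau(t,\nu).
\]

\paragraph{Indices set aside.}
We set aside each $\tau<N^{1/4}$ with $D_\tau[w/4]\le1$. These are single-index blocks at every level. By \eqref{eq:sandwich}, such a candidate has $\nu_\tau(t)\ge w/4$. So $B_\tau(t)\ge Nw/8$ throughout the epoch, by \eqref{eq:S}. On the other hand \eqref{eq:sandwich} gives $B_{N/2}(t)=O(\sqrt N)$. Hence $\tau$ never wins.

\paragraph{Probes for short lags.}
At the start of the epoch, build the table of Proposition~\ref{prop:table} for lags up to $N^{1/4}$. Let $d=t-\tau\le N^{1/4}$, and let $\nu$ be the entry for $d$. From \eqref{eq:table} and the bounds on $\KL$,
\[
\nu\ge cN^{-1/8},\qquad d\nu=O(\sqrt d+1/w),\qquad g(\nu)\ge c\,\nu N^{-1/8}.
\]
As $\tau\ge N/2$, \eqref{eq:S} gives $\mu(x)=O(N^{-1/2})$ for $x\in[\tau,t+3]$. Hence
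\[
\KL(\nu,\mu(x))=g(\nu)-\int_0^{\mu(x)}(\nu-s)\phi''(s)\,ds=g(\nu)\{1+O(N^{-3/8})\}.
\]
Now $N^{-3/8}=o(1/d)$. So \eqref{eq:q} and \eqref{eq:table} give $q_\tau(t,\nu)<1$, and either $q_\tau(t+3,\nu)>1$ or $\nu=\mu^+$. Thus $\nu$ is a probe.

\paragraph{Probes for long lags.}
Let $d>N^{1/4}$. Put $Q(\nu)=q_\tau(t+1,\nu)$ and $\omega=\tau(d+1)/(t+1)$, so that $\min(\tau,d)/2\le\omega\le\tau$. We search over $R=[\max(\mu_\tau,-w/2),\,w/2]$. For $\nu\in R$ and $x\in[t,t+3]$, \eqref{eq:S} gives $\mu(x)\in U$. In terms of $\zeta=(\nu-\mu_\tau)^2$, \eqref{eq:q} becomes
\begin{equation}\label{eq:chord}
dQ/d\zeta=(1+O(\varepsilon))\,\omega/2.
\end{equation}

The equation $Q=1$ has a root in $R$. If $\tau\ge N^{1/4}$, the left end is $\mu_\tau$, where $Q=0$, and $Q(w/2)\ge cN^{1/4}w^2>1$. If $\tau<N^{1/4}$, use \eqref{eq:sandwich}. At the left end $Q\le D_\tau[0]\le1$, by \eqref{eq:noalarm}. At the right end $\mu(t+1)\ge w/4$, so $Q\ge D_\tau[w/4]>1$ because $\tau$ was not set aside.

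Iterate $\zeta\leftarrow\zeta-2(Q-1)/\omega$, projecting onto the range of $\zeta$ that corresponds to $R$. This range has length at most $w(w+2|\mu_\tau|)=O(1)$. By \eqref{eq:chord}, each step multiplies the distance to the root by $O(\varepsilon)$. After $100$ steps we have a $\nu$ with $|Q(\nu)-1|=O(N\varepsilon^{100})=O(N^{-4})$.

This $\nu$ satisfies $\tau(\nu-\mu_\tau)\ge w/4$. That is clear if $\nu-\mu_\tau\ge w/4$. Otherwise $[\mu_\tau,\nu]\subset U$, so \eqref{eq:chord} holds on this whole interval and $\tau^2\zeta\ge\omega\zeta\ge1$. Since $\nu-\mu(x)=\tau(\nu-\mu_\tau)/x$, we get
\[
\KL(\nu,\mu(x))\ge cw^2/N^2\ge N^{-3},\qquad x\in[t,t+3].
\]
By \eqref{eq:q}, $q_\tau(t,\nu)<1<q_\tau(t+3,\nu)$. Thus $\nu$ is a probe. \hfill$\square$

\subsection{Maxima checking: Proposition \ref{prop:schedule}}

Listed blocks precede $J$, and $e+7W<23N$, so Proposition~\ref{prop:block} applies in step 2.3.

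Let $\tau$ win at $T$, and follow the dyadic intervals $J$ that contain $T$, from longest to shortest. The block containing $\tau$ enters the list at the first $J$ that $\tau$ precedes. It is never deleted. Indeed $\tau$ is a member by Proposition~\ref{prop:prune}, and a deletion in case (a), or on expiry, would mean that another candidate beats $\tau$ at $T$. So $\{\tau\}\in\mathcal L(\{T\})$, and step 3 is exact.

A block with a level-$j$ expiry time stays in at most $22$ lists of that level. Each finished list has at most one other block. So the finished lists at level $j$ have total size at most $N2^{-j}+22|\Pi_j|$. Each of their blocks produces at most four entries at the next level, and each block of $\Pi_j$ is added as new at most once. Thus $O(N2^{-j/3})$ entries are handled at level $j$. Every comparison deletes an entry or gives it an expiry time, so the same bound holds for the number of comparisons.

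A comparison takes $O(j+1)$ duels. Locating the members of a block also takes $O(j+1)$ operations. This is because an index keeps its array position while it is on the stack. We can therefore use binary search among the at most $2^{j+1}$ positions recorded for the parent block, or among the top $2^j$ positions for a new block. The blocks and their expiry times are held in a tree, built at cost $O(\sum_j|\Pi_j|)$. The total is
\[
\sum_{j\ge0}O\big((j+1)N2^{-j/3}\big)=O(N).
\]

With the single indices of $E$, the proof of correctness is unchanged, and blocks never split. The number of comparisons for $J$ is then at most the number of new entries, plus the number of entries in the parent's list that have an expiry time. This sums to $O(|E|)$ per level, and each comparison is one duel. \hfill$\square$

\subsection{Total cost: Theorem \ref{thm:main}}\label{app:main}

The epochs that begin by time $T$ have total length at most $2T$.

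If $\theta_0$ is known, we extend one table from epoch to epoch. By Propositions~\ref{prop:table} and~\ref{prop:schedule} the cost is $O(T+A(\mu_0))$. This proves (i). With the bounds on $A$ in Appendix~\ref{app:table}, it also proves the known case of (iii).

Let $\theta_0$ be unknown. Before $t_0$ the data all equal one endpoint of $M$, so the stack has at most two entries and each iteration costs $O(1)$. This also covers streams for which $t_0$ does not exist. From $t_0$ until the alarm, \eqref{eq:noalarm} confines $\mu_T$ to the compact set $\{\mu\in M:t_0\KL(\mu_{t_0},\mu)\le h\}$. On this set $A$ is bounded and $\xi=O(N^{-1/10})=o(\varepsilon)$ uniformly. So there is $N_2$, depending only on the model, $h$, $t_0$ and $\mu_{t_0}$, such that every epoch with $N\ge N_2$ is good and has $A(\mu^\circ)\le N$. By Propositions~\ref{prop:unknown} and~\ref{prop:schedule}, each such epoch costs $O(N)$ with an absolute constant. The earlier epochs make up $K$. This proves (ii).

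For (iii) we show that, on every stream, each epoch with $N\ge C'h^{20}$ costs $O(N)$, where $C'$ depends only on the model. In earlier epochs we test every stack entry, so $K=O(h^{40})$.

For the Gaussian mean, $\beta''$ is constant. For the Gamma model, $\beta''(\theta)=k/\theta^2$ and $\xi/|\theta^\circ|=2\sqrt{h/k}\,N^{-1/10}$. For Poisson and Binomial data, $|\beta'''|\le\beta''$, so \eqref{eq:good} holds once $\xi\le\varepsilon/2$; this is the case if $v\ge N^{-1/20}$. In all these cases the epoch is good, and $A(\mu^\circ)\le N$ by Appendix~\ref{app:table}.

There remain Poisson or Binomial epochs with $v<N^{-1/20}$, including those where $\mu^\circ$ is an endpoint of $M$. Here $\mu^\circ$ is within $O(N^{-1/20})$ of an endpoint. Measuring means from that endpoint, both models have $\KL(\nu,\mu)\ge(\sqrt\nu-\sqrt\mu)^2$. So by \eqref{eq:noalarm} the running mean stays within $O(N^{-1/20})$ of the endpoint until the alarm. The data are integers, so only $O(N^{19/20})$ of them differ from the endpoint.

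Let $E$ be the set of candidates $\tau<2N$ with $y_\tau\ne y_{\tau+1}$. Then $|E|=O(N^{19/20})$, and membership is known for $\tau<T$ once $y_T$ has been read. If $y_\tau=y_{\tau+1}$, the argument for (P1) gives $l_{\tau,\tau+1}\le l_{\tau-1,\tau}$. So by \eqref{eq:winner} the winner at $T$ lies in $E\cup\{T-1\}$. We run Algorithm~\ref{alg} on the single indices of $E$, and also test $T-1$.

Probes in these epochs are found by bisection. Since $|S_\tau|=O(N)$, the first inequality in \eqref{eq:sandwich}, which holds in any epoch, gives $|\nu_\tau(t)|\le N^3$. If $q_\tau(t,\mu^+)\le h$ for a finite $\mu^+$, then $\mu^+$ is a probe. Otherwise put $\nu=\nu_\tau(t)$, so that $q_\tau(t,\nu)=h\ge1$.

On the part of its domain in $[-N^3,N^3]$, the function $\phi$ is $\frac12$-H\"older with constant $N^{O(1)}$, and $\phi''\ge N^{-O(1)}$. By \eqref{eq:m}, $q_\tau(t,\cdot)$ and $q_\tau(t+3,\cdot)$ satisfy the same type of H\"older bound. As $q_\tau(t,\mu_\tau)=0$, we obtain in turn
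\[
\nu-\mu_\tau\ge N^{-O(1)},\qquad q_\tau(t+3,\nu)\ge h+N^{-O(1)},\qquad\nu_\tau(t)-\nu_\tau(t+3)\ge N^{-O(1)},
\]
using \eqref{eq:q} for the second. So bisection finds a probe in $O(\log N)$ steps. By Proposition~\ref{prop:schedule} the epoch costs $O(N)+O(N^{19/20}\log^2N)$. The first constant is absolute, and the second term is at most $N$ when $C'$ is large. \hfill$\square$

\subsection{Two parameters: Theorem \ref{thm:lower}}

For Gaussian data the likelihood functions are polynomials. So an algorithm run on inputs of a fixed length is an algebraic computation tree. \citet{BenOr} proved that such a tree, with square roots allowed, has depth at least $c_1\log\mathcal N-c_2n$ if it decides membership of a subset of $\mathbb R^n$ with $\mathcal N$ connected components. Here $c_1,c_2>0$ are absolute.

By scaling the data we may take $2h=1$. Then there is no alarm by time $2n$ exactly when
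\begin{equation}\label{eq:pairs}
\|S_t-S_\tau\|^2\le t-\tau\qquad\text{for all }0\le\tau<t\le2n.
\end{equation}
Let $k$ be a large integer and $n=k^8$. For $n\le t\le2n$ put $r_t=(t-k^6/4)^{1/2}$ and $\alpha_t=2k^{-9}r_t-k^{-6}$. These have exact orders $k^4$ and $k^{-5}$.

Given $z=(z_{n+1},\dots,z_{2n})\in[0,k]^n$, define a path as follows. Let $S_\tau=(k^{-9}\tau^2,\,k^{-3}\tau)$ for $0\le\tau\le k$. Let $S_n=(r_n-\frac14,\,k^3/2)$, and interpolate linearly between times $k$ and $n$. For $n<t\le2n$ let $S_t=(X_t,Y_t)$, where
\[
Y_t=k^3(\tfrac12-\alpha_tz_t),\qquad X_t=(t-Y_t^2-\alpha_tz_t^2+\alpha_t/16)^{1/2}.
\]
The stream can be computed from $z$ in $O(n)$ operations. We have $Y_t=k^3/2+O(k^{-1})$ and $X_t=r_t+O(k^{-2})$. Expanding the square gives, for $\tau\le k$ and $t>n$,
\begin{equation}\label{eq:weave}
t-\tau-\|S_t-S_\tau\|^2=\alpha_t\{(\tau-z_t)^2-\tfrac1{16}\}+O(k^{-9}).
\end{equation}
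So \eqref{eq:pairs} fails whenever some $z_t$ is an integer.

Suppose instead that every $z_t$ lies in $\mathbb Z+\frac12$. We check \eqref{eq:pairs} for all pairs.
\begin{itemize}
\item For $\tau\le k$ and $t>n$, it follows from \eqref{eq:weave}.
\item For $\tau<t\le k$, the left side is $o(1)$.
\item For $\tau\le k$ and $t=n$, the left side is at most $n-r_n/2+1\le n-k$.
\item For $n\le\tau<t$, we have $\|S_t-S_\tau\|\le(t-\tau)/(2r_n)+\frac14+o(1)\le(\frac34+o(1))\sqrt{t-\tau}$.
\item If both times are in $[k,n]$, it follows from the pair $(k,n)$, since the path is linear there.
\item If exactly one time is in $[k,n]$, then $\|S_t-S_\tau\|^2-(t-\tau)$ is convex in that time on $[k,n]$. It is non-positive at $k$ and at $n$ by the cases above.
\end{itemize}

So the set of $z\in[0,k]^n$ with no alarm contains all $k^n$ points with coordinates in $\mathbb Z+\frac12$, and contains no point with an integer coordinate. It therefore has at least $k^n$ components. Deciding membership takes $\Omega(n\log k)=\Omega(n\log n)$ operations.

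For general $T$, take the largest $k$ with $2k^8\le T$ and pad the stream with zeros. The padding cannot cause a first alarm. \hfill$\square$

\end{document}
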